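# The Source-Channel Reliability Function of the Multiple-Access Channel with Independent Sources Has No Finite-Letter Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best error exponent for lossless transmission of two independent memoryless sources over a discrete memoryless multiple-access channel. Below a critical exponent, we determine it exactly for a class of additive channels. This characterization yields a fixed pair of independent sources and a fixed channel such that no algorithm decides whether a given rational channel, with arbitrary finite input alphabets, has the same exponent as the fixed one. We also show that no finite-letter formula gives the exponent, already for binary sources and channels with eight inputs per user and sixteen outputs. This remains true for arbitrarily small positive exponents. Hence every finite-dimensional expression for an achievable exponent is loose for some such sources and channel.

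## I. Introduction

For a single user, Csiszár's source-channel exponent is a finite-dimensional expression that is tight at high rates [1], and two message classes with one input distribution each attain it [2]. For the multiple-access channel (MAC) with independent sources, Farkas and Kói let each input composition depend on the entropy of the user's source type [3]. Their achievable exponent is a supremum over functions and over time-sharing alphabets of unbounded size. It becomes finite-dimensional if the users may exchange their types. Rezazadeh, Font-Segura, Martinez and Guillén i Fàbregas found low-dimensional exponents with two classes per user, for independent [4] and correlated [5] sources.

We ask whether more classes, or any other finite-dimensional refinement, can give the optimal exponent. Independent sources are the most favourable case, since transmissibility is then governed by the single-letter capacity region. The answer is nevertheless negative. Comparing the optimal exponents of two channels is undecidable (Theorem 1), and no finite-letter formula exists even for fixed small alphabets (Theorem 2). Both results concern arbitrary codes. Their common cause is that each encoder must adapt to its own source type without knowing the other one. They do not exclude numerical approximation, or formulas with auxiliary variables of unbounded cardinality such as those in [6].

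The problem of excluding single-letter formulas was raised by Körner [7]. Negative results are known for channels with memory [8], [9], for network coding [10] and for Gaussian networks [11]. In those settings the capacity problem is itself intractable. From [8] we take the use of probabilistic automata, although our channels have no memory in which to store a state. From [12] we take the idea of a MAC whose noise depends on whether the two inputs satisfy a relation.

### A. System Model, Definitions and Notations

Logarithms are in base 2, and $h$ and $d(\cdot\|\cdot)$ denote binary entropy and divergence. The sources have distribution $P_{\underline U}=P_{U_1}P_{U_2}$. Encoder $\nu=1,2$ maps $n$ letters of its source to $n$ inputs of the MAC $W$, and the decoder estimates both source sequences. If $\epsilon^n$ is the least error probability, the reliability function is

$$E(P_{\underline U},W)=\liminf_{n\to\infty}-\frac1n\log\epsilon^n .$$

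As in [5], the index $\tau\in\{\{1\},\{2\},\{1,2\}\}$ denotes the set of users in error.

Fix the alphabets. A set is *definable* if it can be described with real constants, $+$, $\times$, $<$, $\exp$, logical connectives and finitely many quantifiers over real numbers. A *finite-letter formula* is a function of the entries of $(P_{\underline U},W)$ with definable graph. This covers entropies, Gallager functions, and nested suprema and infima over parameters or over distributions on alphabets of fixed size. In particular it covers the exponents of [4], [5]. By Wilkie's theorem [13], every definable subset of $\mathbb R$ is a finite union of points and intervals.

## II. Joint Source-Channel Reliability

### A. Source exponent function

For a Bernoulli($\pi$) source with $0<\pi<1/2$ and Gallager function $E_s$, let

$$e(t)=\min_{\theta:\,h(\theta)\ge t}d(\theta\|\pi)=\sup_{\rho\ge0}\{\rho t-E_s(\rho)\},\qquad 0\le t\le1 .$$

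This function is continuous, convex, and zero for $t\le h(\pi)$. In the interior of $I=[h(\pi),1]$ it is increasing and analytic, and $e''=1/E_s''(\rho)>0$ at the point where $e'=\rho$.

The *rate* of a binary type $\theta$ is $t=\max\{h(\theta),h(\pi)\}$. At length $N$, its type class has at most $2^{Nt}$ elements and probability at most $2^{-Ne(t)}$. We write $e_\nu,I_\nu$ when $\pi=\pi_\nu$.

### B. Exact exponent for a class of channels

Let each letter of source $\nu$ consist of $k$ independent Bernoulli($\pi_\nu$) bits. Take finite *action* sets $\mathcal A,\mathcal B$, and numbers $\alpha>0$, $\beta(b)$, $\gamma(a,b)$ in $\{0,\frac1k,\dots,1\}$. User 1 sends $(a,x_0,x_1,x_3)$ and user 2 sends $(b,x_2,x_3')$. Here $x_1\in\mathbb F_2^{k\alpha}$, and the other vectors lie in $\mathbb F_2^k$. The output is

$$Y=(x_0+Z_0,\;\;x_1,\;\;x_2+Z_2,\;\;x_3+x_3'+Z_3).\tag{1}$$

The noise bits are independent, and those of $Z_0$ are Bernoulli($\pi_0$). The first $k\beta(b)$ bits of $Z_2$ and the first $k\gamma(a,b)$ bits of $Z_3$ are zero, and their other bits are uniform.

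Let $E_{\rm cr}$ be the value of $e_0$ at the point where $e_0'=1$. For $0<E<E_{\rm cr}$, put

$$\mathcal D_E=\{(p,q)\in I_1\times I_2:\ e_1(p)+e_2(q)<E\}.$$

On this set, define $r_E(p,q)\in I_0$ by $e_0(r_E)=E-e_1(p)-e_2(q)$.

A *strategy* is a family of jointly distributed random actions $A(p)$, $p\in I_1$, and $B(q)$, $q\in I_2$. A bar denotes expectation, as in $\bar\gamma=\mathbb E\,\gamma(A(p),B(q))$.

**Proposition 1.** *Suppose that $\beta(b)+\gamma(a,b)>1$ for some pair of actions, and let $0<E<E_{\rm cr}$. Then $E(P_{\underline U},W)\ge kE$ if and only if some strategy satisfies, for all $(p,q)\in\mathcal D_E$,*

$$1+\alpha+\bar\gamma\ge p+r_E(p,q),\tag{2}$$

$$\bar\beta+\bar\gamma\ge q,\tag{3}$$

$$1+\alpha+\bar\beta+\bar\gamma\ge p+q+r_E(p,q).\tag{4}$$

*Proof:* See Appendix A. ∎

The conditions are coupled, because the same $A(p)$ must serve every $q$. We will choose the channel so that, at the optimal exponent, they are tight along the edges of an infinite tree. The actions on this tree then have to simulate an automaton.

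### C. Undecidability

**Theorem 1.** *There exist a pair of independent sources $P_{\underline U}$ and a MAC $W_0$, both with rational probabilities, such that the following problem is undecidable. Given a MAC $W$ with finite input alphabets, rational transition probabilities and the same output alphabet as $W_0$, decide whether $E(P_{\underline U},W)=E(P_{\underline U},W_0)$. The same holds with $\ge$ in place of $=$.*

The proof uses two lemmas. A *labelling problem* consists of:

- a finite set $\Lambda$ with distinguished elements $\ell_0$ and $\bot$;
- two relations $R_0,R_1\subset\Lambda^2$, both containing $(\bot,\bot)$;
- a function $f:\Lambda\to\mathbb Z$ that vanishes at $\bot$ and takes at least one negative value.

A *solution* is a family of jointly distributed random labels $L_{\mathbf t}$, indexed by the finite binary strings, such that

$$L_\emptyset=\ell_0,\qquad (L_{\mathbf t},L_{\mathbf ti})\in R_i\ \text{ a.s.},\qquad \mathbb Ef(L_{\mathbf t})\le0 .$$

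**Lemma 1.** *For every rational $\eta\in(0,1)$, there are a constant $K\ge1$ and a computable family of labelling problems with $|f|\le K$ whose solvability is undecidable. Every solvable member has a solution with $\mathbb P[L_{\mathbf t}\ne\bot]\le K\eta^{|\mathbf t|}$ for all $\mathbf t$.*

*Proof:* See Appendix B. ∎

We now fix the sources. Take $\pi_0=\pi_1=1/4$. For $\rho\in(0,1)$, define $p^\star=r^\star$ and $q^\star$ by $e_0'(r^\star)=\rho$ and $e_2'(q^\star)=\rho/2$. Put

$$E_\circ=2e_0(r^\star)+e_2(q^\star),\qquad \sigma^\star=p^\star+q^\star/2+r^\star .$$

By strict convexity and the Lagrange conditions, $(p^\star,q^\star,r^\star)$ is the unique maximizer of $p+q/2+r$ on the compact set

$$\{(p,q,r)\in I_1\times I_2\times I_0:\ e_1(p)+e_2(q)+e_0(r)\le E_\circ\}.\tag{5}$$

For a constant $\sigma$, the function

$$s_E(p,q)=\sigma-p-q/2-r_E(p,q)$$

is convex on $\mathcal D_E$. For $E=E_\circ$, its gradient vanishes at $(p^\star,q^\star)$, where its Hessian has entries

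$$H_{11}=\frac{2e_0''}{\rho},\qquad H_{12}=\frac{e_0''}{2\rho},\qquad H_{22}=\frac{e_2''+e_0''/4}{\rho}.$$

Choose $\rho$ so small that $3e_0(r^\star)<E_{\rm cr}$. As $\pi_2\to1/2$, we have $q^\star\to1$, $e_2(1)\to0$ and $e_2''(q^\star)\to\infty$. We may therefore fix a rational $\pi_2$ such that

$$e_2(1)<e_0(r^\star),\qquad 2<\sigma^\star<\tfrac52,\qquad 0<c:=\frac{H_{12}}{\sqrt{H_{11}H_{22}}}\le\frac1{100}.$$

Then $E_\circ<E_{\rm cr}$ and $(p^\star,1)\in\mathcal D_{E_\circ}$.

Since $q^\star<1$, there is a rational $g\in(0,1/10)$ such that $p+q/2+r\le\sigma^\star-2g$ on the part of (5) with $q\ge1-3g$. By compactness, for $(E,\sigma)$ near $(E_\circ,\sigma^\star)$,

$$s_E(p,q)\ge 3g/2\qquad\text{whenever } q\ge1-3g.\tag{6}$$

Next we magnify a neighbourhood of $(p^\star,q^\star)$. For a small rational $w>0$, take rationals $\sigma=\sigma^\star+O(w^3)$, $q_\circ=q^\star+O(w^2)$ and $w'=w/\sqrt{H_{22}}+O(w^2)$. Write

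$$p=p^\star+\frac{wx}{\sqrt{H_{11}}},\qquad q=q_\circ+w'y,\qquad E=E_\circ+\rho w^2\delta,\qquad \tilde s_\delta(x,y)=\frac{s_E(p,q)}{w^2}.\tag{7}$$

Let $J=[-6,6]$. Since $\partial r_E/\partial E=1/\rho$ at the critical point, Taylor's theorem gives

$$\tilde s_\delta(x,y)\longrightarrow \tfrac12(x^2+y^2)+cxy-\delta\qquad(w\to0)\tag{8}$$

in $C^2(J^2)$, uniformly in $|\delta|\le1$.

Put $N(1)=N(2)=\{3,4\}$ and $N(0)=N(3)=N(4)=\{1,2\}$. A *word* $\omega$ starts with the letter $0$, and each further letter belongs to $N(i)$, where $i$ is the preceding letter. Reading the letters after the first modulo 2 identifies words with binary strings.

We use nine *modes* $\mu$, written ${\downarrow}j$ for $1\le j\le4$ and ${\uparrow}i$ for $0\le i\le4$. For $\phi,\psi\in\mathbb R^4$, and with $\psi_0=0$, set

$$\lambda_{\downarrow j}(\phi,\psi,y)=-\phi_j+\varepsilon\psi_j+jy,\qquad \lambda_{\uparrow i}(\phi,\psi,y)=-\psi_i+\varepsilon\sum_{j\in N(i)}\phi_j .$$

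Given points $x_\omega,y_\omega$, the *edges* of mode ${\downarrow}j$ are the pairs $(x_\omega,y_{\omega j})$. Those of mode ${\uparrow}i$ are the pairs $(x_\omega,y_\omega)$ with $\omega$ ending in $i$. Let $\mathcal T_\mu$ be the closure of the set of edges of mode $\mu$.

**Lemma 2.** *For all sufficiently small $\varepsilon,w>0$, there are $\delta^\star\in(-1,1)$ and points $x_\omega,y_\omega\in J$ with the following properties.*

*(a) If $\omega'\neq\omega$, both $|x_\omega-x_{\omega'}|$ and $|y_\omega-y_{\omega'}|$ are at least $(c/2)^{2|\omega|}$. Distinct sets $\mathcal T_\mu$ are at distance at least $c/2$.*

*(b) There are functions $\phi,\psi:\mathbb R\to[-200,200]^4$ such that, for every $\mu$ and on the whole domain of $\tilde s_{\delta^\star}$,*

$$m_\mu(x,y):=\tilde s_{\delta^\star}(x,y)-\lambda_\mu(\phi(x),\psi(y),y)\ \ge\ \tfrac1{20}\min\{1,\operatorname{dist}((x,y),\mathcal T_\mu)^2\}.$$

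*(c) Let $\delta\in[\delta^\star,1]$. Suppose that some bounded functions $\phi,\psi$ satisfy $\lambda_\mu(\phi(x),\psi(y),y)\le\tilde s_\delta(x,y)$ on $J^2$ for every $\mu$. Then $\delta=\delta^\star$, and the inequality for each mode is an equality on the edges of that mode.*

*Proof:* See Appendix C. ∎

*Proof of Theorem 1:* See Appendix D. ∎

## III. An Example with Binary Sources

The input alphabets in Theorem 1 grow with the instance. The next result uses fixed small alphabets.

**Theorem 2.** *Consider two independent, identically distributed binary sources, and MACs with $|\mathcal X_1|=|\mathcal X_2|=8$ and $|\mathcal Y|=16$. For every $E_{\max}>0$, no finite-letter formula equals $E(P_{\underline U},W)$ on all such pairs with $0<E(P_{\underline U},W)<E_{\max}$.*

The inputs are $(a,x_1)$ and $(b,x_2)$ in $\{0,1\}\times\mathbb Z_4$. The output is

$$Y=(S_1,\;S_2,\;S_1x_1+S_2x_2 \bmod 4),$$

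where the law of $(S_1,S_2)\in\{0,1\}^2$ depends on $(a,b)$. Let $\xi_\tau(a,b)$ be the probability that $S_\nu=1$ for some $\nu\in\tau$. These three numbers determine the law. It has full support when $\max\{\xi_1,\xi_2\}<\xi_{12}<\min\{1,\xi_1+\xi_2\}$.

We first balance the three error types with constant $\xi_1=\xi_2$ and $\xi_{12}$. The relevant exponents are

$$\mathcal E_1(p)=e(p)+d\big(\tfrac p2\big\|\xi_1\big),\qquad \mathcal E_{12}(p,q)=e(p)+e(q)+d\big(\tfrac{p+q}2\big\|\xi_{12}\big).$$

Fix $\rho\in(0,1)$, and put

$$\xi(v)=\frac{v4^\rho}{1-v+v4^\rho},\qquad \hat d(v)=d(v\|\xi(v))=\log(1-v+v4^\rho)-2\rho v .$$

The function $\hat d$ is strictly concave and vanishes at $0$ and $1$.

For $t\in(0,1)$, let $P_t$ be the pair of sources for which $e'(t)=\rho$, and take $\xi_{12}=\xi(t)$. Then $\mathcal E_{12}$ is minimized at $(t,t)$, with value $E_t=2e(t)+\hat d(t)$.

The function $\hat d(t/2)-\hat d(t)-e(t)$, in which the source varies with $t$, is analytic. It is negative near $0$, and positive near $1$ because $e(t)\to0$ there. Hence it has an isolated zero $t^\star$. For $t=t^\star$ and $\xi_1=\xi(t/2)$, the function $\mathcal E_1$ is minimized at $t$ with value $E_t$. The state law has full support, since $\xi$ is increasing and strictly concave with $\xi(0)=0$.

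For $t$ near $t^\star$, the implicit function theorem gives a unique nearby $\xi_1$ with $\min\mathcal E_1=E_t$. Write the minimizer as $t+\Delta$. Then $\Delta\to0$ as $t\to t^\star$. Moreover $\Delta\ne0$ for $t\ne t^\star$, since $\Delta=0$ would force $\xi_1=\xi(t/2)$ and make $t$ another zero. Uniformly for bounded $x,y$,

$$\begin{aligned}\mathcal E_1(t+\Delta x)&=E_t+\Delta^2\kappa(x-1)^2+o(\Delta^2),\\ \mathcal E_{12}(t+\Delta x,t+\Delta y)&=E_t+\Delta^2Q(x,y)+o(\Delta^2),\end{aligned}\tag{9}$$

where $Q(x,y)=\kappa'(x^2+y^2)+\kappa''(x+y)^2$ and $\kappa,\kappa',\kappa''>0$.

We now let the actions matter. Put

$$\chi_1=\mathbb 1\{a=0\},\qquad \chi_2=\mathbb 1\{b=1\},\qquad \chi_{12}=\mathbb 1\{a\ne b\}.$$

Let $E_0(\rho,\xi)=-\log(1-\xi+\xi4^{-\rho})$, and let $\theta_\tau>0$ be the value of $\partial_\xi E_0(\rho,\xi_\tau)$ at $t=t^\star$. For $z>0$, define the channel $W_{t,z}$ by

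$$\xi_\tau(a,b)=\xi_\tau-z\Delta^2\chi_\tau(a,b)/\theta_\tau .$$

Finally, let

$$J_m=\min_{v\in\mathbb R^{2m}}\ \kappa(v_1-1)^2+\sum_{i=1}^{2m-1}Q(v_i,v_{i+1})+\kappa(v_{2m}-1)^2 .\tag{10}$$

**Proposition 2.** *For every $z>0$,*

$$\lim_{t\to t^\star}\frac{E_t-E(P_t,W_{t,z})}{\Delta^2}=\Gamma(z):=\sup_{m\ge1}\frac{z-J_m}{2m+1}.$$

*Proof:* See Appendix E. ∎

*Proof of Theorem 2:* We first show that $J_{m+1}<J_m$. The objective in (10) is strictly convex and invariant under reversal, so its minimizer has equal middle entries $v_m=v_{m+1}=u$. If $u=0$, the stationarity equations at the interior entries force $v=0$, which violates the equation at $v_1$. Thus $u\ne0$. Inserting two zeros in the middle lowers the objective by $2\kappa''u^2$.

Let $J_\infty=\lim J_m$. On $(J_\infty,\infty)$, the function $\Gamma$ is positive, and is therefore locally a maximum of finitely many of its affine terms. Each of these terms is negative near $J_\infty$. Hence the corners of $\Gamma$ in this interval form an infinite discrete set.

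We have $0<E_{t^\star}\le2\max\hat d$, which is less than $E_{\max}$ for small $\rho$. The functions $P_t$, $W_{t,z}$, $E_t$ and $\Delta$ are definable. If a formula as in the theorem existed, Proposition 2 would make $\Gamma$ definable, and with it the set of its corners. This contradicts Wilkie's theorem. ∎

## Appendix A: Proof of Proposition 1

*Converse.* Suppose that $E(P_{\underline U},W)\ge kE$, and fix optimal codes. For each $p\in I_1$, feed encoder 1 with i.i.d. bits of bias $h^{-1}(p)\le1/2$. Do the same for encoder 2 and each $q\in I_2$, with all these sequences independent. The actions at one common, uniformly chosen time form a strategy for each $n$. Limits of the finite-dimensional laws along a free ultrafilter on the block lengths are consistent, and so define a strategy.

Fix $(p,q)\in\mathcal D_E$ and $r\in I_0$ with $r<r_E(p,q)$. Change the biases of the sources and of $Z_0$ to $h^{-1}(p)$, $h^{-1}(q)$ and $h^{-1}(r)$, and keep the decoder. Under the new law, the log-likelihood ratio divided by $nk$ converges in probability to $e_1(p)+e_2(q)+e_0(r)<E$. The error probability under the new law therefore tends to zero.

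Under this law, with bars referring to the strategy at length $n$,

$$\begin{aligned}H(\mathbf Y|\mathbf U_1,\mathbf U_2)&=nk(r+2-\bar\beta-\bar\gamma),& H(\mathbf Y|\mathbf U_2)&\le nk(3+\alpha-\bar\beta),\\ H(\mathbf Y|\mathbf U_1)&\le nk(r+2),& H(\mathbf Y)&\le nk(3+\alpha).\end{aligned}$$

Fano's inequality gives (2)–(4) with $r$ in place of $r_E$, up to $o(1)$. Take the limit in $n$, and then let $r\uparrow r_E$.

*Achievability.* Fix $0<E'<E$. On $\mathcal D_{E'}$ we have $r_E-r_{E'}\ge E-E'$, since $e_0'\le1$ in this range. With a small probability, replace the whole strategy by a constant pair of actions with $\beta+\gamma>1$. Then (2)–(4) hold for $E'$ with a uniform positive margin.

Draw $n$ independent copies of this strategy, restricted to the polynomially many rates of types. By Hoeffding's inequality, some realization has time averages that keep half the margin for all pairs of rates in $\mathcal D_{E'}$. Fix it. It assigns a sequence of actions to each type, and bars now denote time averages.

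The users first send their types without error in $O(\log n)$ channel uses. This is possible because $\alpha>0$ and some $\beta(b)>0$, and the margin absorbs the lost uses. Each user then indexes its sequence within its type class, by $\lceil nkp\rceil$ or $\lceil nkq\rceil$ bits. It multiplies the index by a uniformly random binary matrix to obtain all its input vectors.

The decoder knows the actions, and hence the noiseless output coordinates. Among the pairs of indices consistent with these coordinates, it selects one whose implied noise $\mathbf Z_0$ has least empirical entropy, as in [14].

Types with $(p,q)\notin\mathcal D_{E'}$ have total probability at most $2^{-nkE'+o(n)}$. For all the other types simultaneously, the margin in (3) makes the matrix of user 2 injective on the noiseless coordinates, with probability tending to one. On this event, no error of type $\{2\}$ occurs.

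Suppose that the true noise has empirical entropy $r$. A competitor with a wrong first index is consistent, and implies noise of entropy at most $r$, with probability at most

$$2^{-nk(1+\alpha+\bar\gamma-r)+o(n)}.$$

If its second index is also wrong, there is a further factor $2^{-nk\bar\beta+o(n)}$. By (2), (4) and the union bound, such a competitor exists with probability at most $2^{-nk[r_{E'}-r]^++o(n)}$. Since $e_0$ is nondecreasing and $e_0'\le1$ up to $r_{E'}$,

$$e_1(p)+e_2(q)+e_0(r)+[r_{E'}-r]^+\ge e_1(p)+e_2(q)+e_0(r_{E'})=E'.$$

Conditioning on injectivity at most doubles the ensemble average for large $n$. Some code therefore has error probability at most $2^{-nkE'+o(n)}$. Let $E'\uparrow E$.

## Appendix B: Proof of Lemma 1

We use Rote's strengthening [15, Theorem 3] of the Nasu–Honda theorem on probabilistic automata. There are two fixed $572\times572$ stochastic matrices $M_0,M_1$, with entries that are multiples of $2^{-47}$, for which the following is undecidable. Given a probability vector $u$ with dyadic entries, does some product $uM_{i_1}\cdots M_{i_m}$ have first entry greater than $1/4$? We may require $m\ge1$, since the empty product can be checked directly.

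We first generate $u$ with bounded denominators. Write a positive multiple of $u$ as $\sum_{m=1}^l2^{l-m}b_m$, with $b_m\in\{0,1\}^{572}$. Add a state $0$, and let $M_{m,i}$ be the matrix of the map

$$(v_0,v)\mapsto\begin{cases}2^{-10}(v_0,\ 2v+v_0b_m),&m\le l,\\ (0,\ vM_i),&m=l+1.\end{cases}$$

These matrices are substochastic, and their entries are multiples of $2^{-47}$. Start from $(1,0)$ and apply them with $m=1,\dots,l,l+1,l+1,\dots$. After more than $l$ steps, the result is a positive multiple of $(0,uM_{i_1}\cdots M_{i_{m'}})$, and every nonempty product arises in this way.

Each step is simulated by a *stage* of 21 levels of the binary tree. Besides $\ell_0$ and $\bot$, the labels are tuples $(m,z,z',\mathbf s)$. Here $1\le m\le l+1$, $z$ is a state, $z'$ is a state or $\bot$, and $\mathbf s$ is a binary string of length between 1 and 21. A label is *complete* if $|\mathbf s|=21$. We treat $\ell_0$ as complete, with $m=0$ and $z'=0$. The relation $R_i$ allows the following moves:

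- An incomplete label appends $i$ to $\mathbf s$.
- A complete label with $z'\ne\bot$ moves to $(\min\{m+1,l+1\},z',z'',i)$, for any $z''$.
- A complete label with $z'=\bot$ moves to $\bot$, and so does $\bot$.

For a complete tuple whose string starts with $i$, the last 20 bits select a test function. The tests are

$$\pm\big(\mathbb 1\{z=j,z'=j'\}-\eta^{21}M_{m,i}(j,j')\,\mathbb 1\{z=j\}\big)\tag{11}$$

for all states $j,j'$ and, if $m=l+1$,

$$\mathbb 1\{z'=1\}-\tfrac14\mathbb 1\{z'\ne\bot\}.\tag{12}$$

There is room for them, since $2\cdot573^2+1<2^{20}$. Let $f$ be the selected test multiplied by a common denominator, which does not depend on $u$. Let $f=0$ on the remaining labels, and add one unused label with $f=-1$.

In any solution, $(m,z,z')$ is the same random variable at all $2^{20}$ nodes that complete a stage begun with a given bit. Thus all the tests apply to one distribution. By (11), the vector of state probabilities is multiplied by $\eta^{21}M_{m,i}$ at each stage. By (12), no nonempty product has first entry greater than $1/4$.

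Conversely, suppose that no such product exists. Draw each new state according to $\eta^{21}M_{m,i}$, and send the missing mass to $\bot$. This is a solution, and $\mathbb P[L_{\mathbf t}\ne\bot]\le\eta^{|\mathbf t|-21}$.

## Appendix C: Proof of Lemma 2

Let $\zeta$ be $\varepsilon$ plus the largest $C^2(J^2)$ distance between the two sides of (8) for $|\delta|\le1$. We take $\zeta$ small compared with $c$. The constants in $O(\zeta)$ are absolute.

*Construction.* For $|\delta|\le1$, consider the equations

$$\begin{aligned}F_j(x)&=\max_{y\in J}\ \{\varepsilon G_j(y)+jy-\tilde s_\delta(x,y)\},&&1\le j\le4,\\ G_i(y)&=\max_{x\in J}\ \Big\{\varepsilon\sum_{j\in N(i)}F_j(x)-\tilde s_\delta(x,y)\Big\},&&0\le i\le4 .\end{aligned}\tag{13}$$

The right-hand side is a monotone $2\varepsilon$-contraction in the uniform norm, so there is a unique continuous solution.

Consider the uniformly closed class of $C^1$ functions on $J$ whose derivative is 2-Lipschitz and bounded by 7. For inputs in this class, the derivative of each objective in the maximized variable has difference quotients $-1+O(\zeta)$. The maximizers $T_j(x)$ and $S_i(y)$ are therefore unique, and the first-order conditions give the interior points

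$$T_j(x)=j-cx+O(\zeta),\qquad S_i(y)=-cy+O(\zeta).$$

Their difference quotients are $-c+O(\zeta)$, and so have absolute value in $[c/2,1]$. The derivatives of the maxima are $-\partial_x\tilde s_\delta(x,T_j(x))$ and $-\partial_y\tilde s_\delta(S_i(y),y)$. By (8), the class is preserved, so it contains the solution.

Each objective in (13) lies below its maximum by at least a quarter of the squared distance to the maximizer. The same holds for the function $G_0$, whose maximizer is $y_0=O(\zeta)$. Evaluating (13) with (8) also gives $|F_j|,|G_i|\le20$.

The number $\Phi(\delta)=G_0(y_0)=\delta+O(\zeta)$ is continuous in $\delta$. It is strictly increasing, because $\tilde s_\delta$ is strictly decreasing in $\delta$. Let $\delta^\star\in(-1,1)$ be its zero. For $\delta=\delta^\star$, start from $y_0$ and define

$$x_\omega=S_i(y_\omega),\qquad y_{\omega j}=T_j(x_\omega),$$

where $i$ is the last letter of $\omega$. Then

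$$|y_\omega-i|\le\tfrac1{10},\qquad |x_\omega+ci|\le\tfrac c5 .\tag{14}$$

*Part (a).* The separation of the sets $\mathcal T_\mu$ follows from (14) and $i\notin N(i)$.

Given two distinct words, remove their longest common suffix. The letter $0$ occurs only in first position, so both remainders are nonempty and end in different letters. By (14), their $x$-points differ by at least $c/2$, and so do their $y$-points. Each restored letter applies the same two maps to both points, and each map multiplies the distance by at least $c/2$. At most $|\omega|-1$ letters are restored, which gives the bound.

*Part (b).* Let $X_j$ be the projection of $\mathcal T_{\downarrow j}$ on the first coordinate, and $Y_i$ that of $\mathcal T_{\uparrow i}$ on the second. Then $T_j(X_j)=Y_j$, and $S_i(Y_i)\subset X_j$ for $j\in N(i)$. For $1\le j\le4$, define on $J$

$$\phi_j=F_j+\operatorname{dist}(\cdot,X_j)^2,\qquad \psi_j=G_j+\operatorname{dist}(\cdot,Y_j)^2,$$

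and let both functions equal 20 outside $J$.

First let $(x,y)\in J^2$. For mode ${\downarrow}j$, take $x'\in X_j$ nearest to $x$, and put $y'=T_j(x')$, $a=|y-T_j(x)|$ and $b=|x-x'|$. Then $(x',y')\in\mathcal T_{\downarrow j}$ and $|y-y'|\le a+b$. Hence

$$m_{\downarrow j}\ge \tfrac14a^2+b^2-\varepsilon(a+b)^2,\qquad \operatorname{dist}((x,y),\mathcal T_{\downarrow j})^2\le3(a^2+b^2).$$

This proves the bound. For mode ${\uparrow}i$ with $i\ge1$, exchange the roles of $x$ and $y$, and replace $\varepsilon$ by $2\varepsilon$. For mode ${\uparrow}0$, the term $b^2$ is replaced by $-G_0(y)\ge(y-y_0)^2/4$, where we used $\Phi(\delta^\star)=0$. In all cases $m_\mu\ge(\frac14-4\varepsilon)(a^2+b^2)$, which suffices.

Outside $J^2$ we show that $m_\mu\ge1$. The convex function $\tilde s_{\delta^\star}-jy$ has a local minimum inside $J^2$, so it is at least $-10$ everywhere. If $x\notin J$, then $m_{\downarrow j}\ge10-200\varepsilon$.

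If $x\in J$ and $y\notin J$, convexity in $y$ and (8) show that $\tilde s_{\delta^\star}(x,y)-jy$ exceeds its minimum over $y\in J$ by at least $3/2$. By (13), $m_{\downarrow j}\ge3/2-220\varepsilon$.

The modes ${\uparrow}i$ with $i\ge1$ are treated in the same way. For ${\uparrow}0$, note that $\tilde s_{\delta^\star}\ge16$ on the boundary of $J^2$, and hence outside it by convexity.

*Part (c).* Use the solution of (13) for the given $\delta$. For $1\le j\le4$, put $\hat\phi_j=\phi_j-F_j$ and $\hat\psi_j=\psi_j-G_j$. Let $m_\mu\ge0$ now denote the slack in the assumed inequality. For $1\le i,j\le4$,

$$\begin{aligned}\hat\phi_j(x)&=\varepsilon\hat\psi_j(T_j(x))+m_{\downarrow j}(x,T_j(x)),\\ \hat\psi_i(y)&=\varepsilon\sum_{j\in N(i)}\hat\phi_j(S_i(y))+m_{\uparrow i}(S_i(y),y).\end{aligned}\tag{15}$$

The infimum $\iota$ of these eight functions is finite. If $\iota<0$, then (15) gives $\iota\ge2\varepsilon\iota$, which is impossible. So they are all nonnegative. At $x_0=S_0(y_0)$,

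$$\Phi(\delta)+\varepsilon\sum_{j\in N(0)}\hat\phi_j(x_0)+m_{\uparrow0}(x_0,y_0)=0 .$$

Every term is nonnegative, so every term vanishes and $\delta=\delta^\star$. Induction along the tree with (15) shows that the slack vanishes on every edge.

## Appendix D: Proof of Theorem 1

Fix small rationals $\varepsilon,w$ for which Lemma 2 holds. We also require that $8w^2\le w'$ and $2<\sigma<5/2$. For all $|\delta|\le1$, we require that $E<E_{\rm cr}$, that (6) holds, and that $(p,1)\in\mathcal D_E$ whenever $x\in J$. Put $E^\star=E_\circ+\rho w^2\delta^\star$. Apply Lemma 1 with a rational $\eta\le(c/2)^4$.

*The channel.* Let $c_1=c^2/320$ and $\vartheta=c_1/48$. Take a finite rational grid in $[-200,200]$ with mesh at most $\vartheta$, and one in $[0,1-3g]$ with mesh at most $\vartheta w'$. Both grids include the endpoints.

Given a labelling problem, an action of user 1 is $a=(\phi,\ell)$, where $\phi$ consists of four points of the first grid and $\ell\in\Lambda$. A *regular* action of user 2 is $b=(\psi,\beta,\ell')$, where $\psi$ is as $\phi$, the number $\beta=\beta(b)$ lies in the second grid, and $\ell'\in\Lambda$. User 2 has one further action, $b^\dagger=(0,1-g,\bot)$.

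Define the penalties

$$\chi_{\downarrow j}=\mathbb 1\{(\ell,\ell')\notin R_{j\bmod2}\},\qquad \chi_{\uparrow i}=\mathbb 1\{\ell\ne\ell'\}\ \ (i\ge1),\qquad \chi_{\uparrow0}=\mathbb 1\{\ell\ne\ell_0\},$$

and the costs

$$C_\mu(a,b)=w^2\lambda_\mu\Big(\phi,\psi,\frac{\beta-q_\circ}{w'}\Big)+\frac{\chi_\mu}{k},\qquad C(a,b)=\begin{cases}\max_\mu C_\mu(a,b),&b\text{ regular},\\ g/2+f(\ell)/k,&b=b^\dagger.\end{cases}$$

The channel $W$ is (1) with

$$\alpha=\sigma-\tfrac32-g,\qquad \gamma(a,b)=\tfrac12+g-\tfrac12\beta(b)-C(a,b).$$

The first term of $C_\mu$ is $O(w)$, whatever the grids, so we may assume that its absolute value is at most $g/16$. Let $k$ be an integer that makes all values of $k\alpha$, $k\beta$ and $k\gamma$ integers, and that satisfies

$$k\ge16K/g,\qquad kw^2\ge\max\{8/c_1,\ 160K/\eta\}.$$

This choice does not depend on the labelling problem. The sources and the output alphabet are thus fixed, and $W$ is a rational channel computable from the labelling problem.

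We have $|C_\mu|\le g/8$ and $|f|/k\le g/16$. It follows that $0<\gamma<1$ and that, for all actions and modes,

$$C\ge C_\mu,\qquad \beta+\gamma\le1-f(\ell)/k.\tag{16}$$

The second inequality is an equality for $b=b^\dagger$. Since $f$ takes a negative value, Proposition 1 applies. By substitution, (2) and (4) together are equivalent to

$$\bar C+\tfrac12|\bar\beta-q|\le s_E(p,q).\tag{17}$$

We show that $E(P_{\underline U},W)\le kE^\star$, with equality if and only if the labelling problem is solvable. The theorem then follows by taking for $W_0$ the channel of one solvable member of the family.

*From a strategy to a labelling.* Suppose that a strategy satisfies (3) and (17) for some $\delta\in[\delta^\star,1]$. Let $\bar\phi(x)$ and $\bar\psi(y)$ be the means of the corresponding components of the actions, in the coordinates (7). Replacing $\bar\beta$ by $q$ in $\bar C_\mu$ changes it by at most $4w^2|\bar\beta-q|/w'\le\frac12|\bar\beta-q|$. Hence (16) and (17) give

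$$\lambda_\mu(\bar\phi(x),\bar\psi(y),y)+\frac{\bar\chi_\mu}{kw^2}\le\tilde s_\delta(x,y)\qquad\text{on }J^2 .$$

By Lemma 2(c), $\delta=\delta^\star$. This proves that $E(P_{\underline U},W)\le kE^\star$.

Lemma 2(c) also gives $\bar\chi_\mu=0$ on every edge of mode $\mu$. Let $L_\omega$ be the label in the action of user 1 at $x_\omega$. These labels start at $\ell_0$ and obey $R_0,R_1$ almost surely. Finally, (3) at $q=1$ and (16) give $\mathbb Ef(L_\omega)\le0$. So they form a solution.

*From a labelling to a strategy.* Take a solution as in Lemma 1, indexed by words, so that $\mathbb P[L_\omega\ne\bot]\le K\eta^{|\omega|-1}$. By Lemma 2(a), each $x_\omega$ is isolated in the closure $X$ of $\{x_\omega\}$. Put $L(x_\omega)=L_\omega$, and $L=\bot$ on the rest of $X$. The same lemma and the choice of $\eta$ give

$$\mathbb P[L(x)\ne L(x')]\le\frac{2K}{\eta}|x-x'|^2,\qquad x,x'\in X.\tag{18}$$

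Extend $L$ to $\mathbb R$ by using a nearest point of $X$. Define $L'(y)$ in the same way from the points $y_\omega$.

The penalty $\chi_\mu(L(x),L'(y))$ vanishes almost surely at each point of $\mathcal T_\mu$. On edges this holds because we started from a solution. At the other points of $\mathcal T_\mu$, both labels are $\bot$. If $x'\in X$, the point of $X$ nearest to $x$ lies within $2|x-x'|$ of $x'$. Hence (18) and its analogue for $L'$ give

$$\mathbb E\,\chi_\mu(L(x),L'(y))\le\frac{8K}{\eta}\operatorname{dist}((x,y),\mathcal T_\mu)^2.\tag{19}$$

Take $\phi,\psi$ from Lemma 2(b). User 1 plays $(\phi(x),L(x))$. User 2 plays $(\psi(y),q,L'(y))$ if $q\le1-3g$, and $b^\dagger$ otherwise. Each real component is rounded at random to an adjacent grid point, preserving its mean.

Suppose first that $q>1-3g$. Since $\mathbb Ef(L(x))\le0$, condition (3) holds. The left side of (17) is at most $g/2+g$, so (17) follows from (6).

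Suppose now that $q\le1-3g$. Then $\bar\beta=q$, so (3) holds, and it remains to show that $\bar C/w^2\le\tilde s_{\delta^\star}$. For every realization and every mode,

$$\big|C_\mu/w^2-(\tilde s_{\delta^\star}-m_\mu)\big|\le6\vartheta+\frac1{kw^2}\le\frac{c_1}4 .$$

If $m_\mu\ge c_1/2$ for all $\mu$, we are done. Otherwise some mode has $m_\mu<c_1/2$, and then $\operatorname{dist}((x,y),\mathcal T_\mu)<c/4$. By Lemma 2(a) and (b), every other mode has margin at least $c_1$. Thus $C=C_\mu$ for every realization. Since $\lambda_\mu$ is linear,

$$\frac{\bar C}{w^2}=\tilde s_{\delta^\star}-m_\mu+\frac{\bar\chi_\mu}{kw^2}\le\tilde s_{\delta^\star},$$

by (19), Lemma 2(b) and the choice of $k$. Proposition 1 now gives $E(P_{\underline U},W)\ge kE^\star$.

## Appendix E: Proof of Proposition 2

We use the notation of Section III, and write $H_1=p$, $H_2=q$ and $H_{12}=p+q$.

*Converse.* Fix optimal codes, and define the random actions $A(p),B(q)$ at length $n$ as in Appendix A. Fix $\tau$, a pair $(p,q)$, and $0<v<H_\tau/2$. Change the source biases to $h^{-1}(p)$ and $h^{-1}(q)$. Also make the states i.i.d. and independent of the inputs, with the following law. The event that $S_\nu=1$ for some $\nu\in\tau$ has probability $v$. The conditional laws given this event and given its complement are the unperturbed ones.

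Let $N_\tau$ count the occurrences of this event. Given the states and the sources outside $\tau$, the output takes at most $4^{N_\tau}$ values. Since $N_\tau/n\to v<H_\tau/2$, the error probability under the new law tends to one. The data-processing inequality and the chain rule for divergence give

$$-\frac1n\log\epsilon^n\le e(p)+e(q)+\mathbb E\,d\big(v\|\xi_\tau(A(p),B(q))\big)+O(\Delta^4)+o_n(1).\tag{20}$$

The term $O(\Delta^4)$ is the divergence between the conditional state laws, which differ by $O(\Delta^2)$.

Let $(x_1,y_1,\dots,x_m,y_m)$ attain $J_m$, and put $p_i=t+\Delta x_i$ and $q_i=t+\Delta y_i$. Apply (20) in the following $2m+1$ cases:

- $\tau=\{1\}$ at $(p_1,h(\pi))$;
- $\tau=\{1,2\}$ at each of the $2m-1$ pairs $(p_i,q_i)$ and $(p_{i+1},q_i)$;
- $\tau=\{2\}$ at $(h(\pi),q_m)$.

At least one of the corresponding penalties $\chi_\tau$ equals one in every realization. Otherwise we would have

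$$1=A(p_1)=B(q_1)=A(p_2)=\dots=B(q_m)=0 .$$

By the envelope theorem, $\partial_\xi d(H_\tau/2\|\xi_\tau)\to\theta_\tau$ as $t\to t^\star$. Expand (20) to first order in the perturbation and add the $2m+1$ inequalities. Let $n\to\infty$, and then let each $v\uparrow H_\tau/2$. By (9),

$$(2m+1)\big(E(P_t,W_{t,z})-E_t\big)\le\Delta^2(J_m-z)+o(\Delta^2).$$

Since $m$ is arbitrary, the lower limit in Proposition 2 is at least $\Gamma(z)$.

*Achievability.* Write $\Gamma=\Gamma(z)$. It is nonnegative, because $0\le J_m\le2\kappa$. Consider finite alternating paths $x_1,y_1,x_2,\dots$ of real numbers. Charge $\Gamma+\kappa(x_1-1)^2$ for the start, and $\Gamma+Q(x,y)$ for each step between $x$ and $y$.

Let $D_1(x)$ and $D_2(y)$ be the infimal costs of paths ending at $x$ and at $y$, each truncated at $z$. Since $(2m+1)\Gamma+J_m\ge z$ for every $m$,

$$D_1(x)\le\Gamma+\kappa(x-1)^2,\qquad z-D_2(y)\le\Gamma+\kappa(y-1)^2,\qquad |D_1(x)-D_2(y)|\le\Gamma+Q(x,y).\tag{21}$$

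Let the source types have rates $p=t+\Delta x$ and $q=t+\Delta y$. At time $i$, the users play

$$a_i=\mathbb 1\{zi/n>D_1(x)\},\qquad b_i=\mathbb 1\{zi/n>D_2(y)\}.$$

Up to $O(1/n)$, the time averages of $z\chi_1$, $z\chi_2$ and $z\chi_{12}$ are the three left sides in (21).

Assign independent uniform codewords in $\mathbb Z_4^n$ to all source sequences. Among the pairs consistent with the output, decode to one with the least sum of rates. There are at most $2^{nH_\tau+o(n)}$ competitors of error type $\tau$ with no larger sum, and each is consistent with probability $4^{-N_\tau}$. Using $\min\{1,u\}\le u^\varrho$, we achieve the infimum over $p,q,\tau$ of

$$e(p)+e(q)+\max_{0\le\varrho\le1}\Big\{\overline{E_0(\varrho,\xi_\tau(a,b))}-\varrho H_\tau\Big\},\tag{22}$$

where the bar is the limiting time average. For $\tau=\{1\}$ we drop the term $e(q)\ge0$ and consider only the variable $x$. We proceed symmetrically for $\tau=\{2\}$.

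Without the perturbation, the resulting expression is convex. Near its minimizer it equals $\mathcal E_1$ or $\mathcal E_{12}$, since the optimal $\varrho$ is close to $\rho\in(0,1)$. The perturbation changes it by $O(\Delta^2)$, uniformly in $p$ and $q$. By (9) and convexity, (22) is therefore at least $E_t$ when the relevant variables lie outside a sufficiently large fixed box.

Inside the box, use the $\varrho$ that is optimal without the perturbation. The perturbation then lowers the expression by $z\Delta^2\bar\chi_\tau+o(\Delta^2)$. By (9) and (21), the result is at least $E_t-\Delta^2\Gamma-o(\Delta^2)$. Hence the upper limit in Proposition 2 is at most $\Gamma(z)$.
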